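\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\gp}[1]{{\langle #1\rangle}}

\begin{document}

\title{Minimax power of tests for mean matrix in GMANOVA model with high-dimensional concomitant variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much power can be added to the test of Yamada, Himeno, Tillander and Pavlenko for the mean matrix of a heteroscedastic GMANOVA model with $N$ observations in dimension $p$. That test discards the concomitant variables, the coordinates known to have mean zero. We prove a finite-sample bound on the minimax power of all tests when the covariance matrices are known up to a rotation preserving the model. We also construct a test that uses the concomitant variables through their Gram matrix and needs no knowledge of the covariance matrices.

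Suppose that the numbers of groups and regressors are fixed, the groups grow, the leverages vanish, the kurtosis is bounded, the covariance eigenvalues are bounded above and below, and the coordinate blocks have comparable sizes. Then the new test is asymptotically minimax, including the constant, as $p/N\to\infty$. For equal covariance matrices it reduces the null variance by the factor $1-\RV^2$, where $\RV$ is Escoufier's coefficient between the tested and concomitant variables. When $\RV$ is very close to one, a second term of the bound dominates. This term is also exact for one normal population with a spherical tested block, no nuisance block, and effective dimension much larger than $N$. In an example where $N$ is a small fixed fraction of $p$, the mean can be detected at the known-covariance rate, although no estimator improves appreciably on the maximal risk of the sample mean.
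\end{abstract}

\section{Introduction}

We consider the generalized multivariate analysis of variance (GMANOVA) model
\[
X=A\Theta B'+\mathcal E .
\]
Here $X$ is $N\times p$, and the known matrices $A:N\times k$ and $B:p\times q$ have full column rank. The rows $\varepsilon_j'$ of $\mathcal E$ are independent with mean zero. They form $g$ groups of sizes $N_1,\dots,N_g$, with positive-definite covariance matrix $\Sigma_i$ in group $i$. For known $L:\ell\times k$ and $R:r\times q$ of full row rank, the hypothesis is
\[
H_0:L\Theta R'=O .
\]
Let $\Pi_H$ and $P_1$ be the orthogonal projections onto the column spaces of $A(A'A)^{-1}L'$ and $B(B'B)^{-1}R'$. With $M=A\Theta B'$, the hypothesis says that
\[
\Q=\|\Pi_HMP_1\|_F^2
\]
is zero. Yamada et al.\ \cite{YHTP} constructed an unbiased estimator of $\Q$, with null variance $\sigma_0^2$, and obtained the asymptotic power of the resulting test without normality or homoscedasticity. Their test extends those of Bai and Saranadasa \cite{BS} and Chen and Qin \cite{CQ}. Our question is how far its power is from the best possible.

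Their statistic depends on $XP_1$ alone. When $q<p$, however, each observation has $p-q$ coordinates whose mean is known to be zero. Classical theory gains efficiency by regressing on these concomitant variables; see Rao \cite{Rao}, Khatri \cite{Khatri}, Gleser and Olkin \cite{GO}, and Kariya \cite{Kariya} for optimal invariant tests. This regression is unavailable when $p-q>N$. Other high-dimensional procedures for the model are given in \cite{KRR,SS}.

The closest optimality results that we know concern $B=I_p$, where there are no concomitant variables. Ramdas et al.\ \cite{Ramdas} showed that the Chen--Qin test has the optimal constant for spherical covariance matrices. Blanchard and Fermanian \cite{BF} found one- and two-sample separation rates for general covariance matrices, up to constant factors, with a lower bound in which these matrices are known. The preprint \cite{Recent} gives maximin power bounds for two samples in a structured covariance model of unknown orientation. With concomitant variables, a known-covariance bound can have the wrong order, because it allows the population regression to be subtracted.

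We show that the regression need not be estimated. The Gram matrices of the tested and concomitant variables are correlated, and one can be used to reduce the noise in the other. A similar projection of one Gram-type matrix on another underlies partial distance correlation \cite{SR}. Our results, for fixed $g$ and $k$, are as follows.
\begin{enumerate}
\item Theorem \ref{thm:bound} bounds the minimax power of all tests, for every design and all $\Sigma_1,\dots,\Sigma_g$. Its error is small when $N$ is large and an effective dimension is much larger than $N$.
\item Theorem \ref{thm:test} gives a test that attains the first term of the bound, under conditions on fourth moments, leverages and spectra. Corollary \ref{cor:exact} states when this term is the exact minimax power.
\item Theorems \ref{thm:second} and \ref{thm:rate} show that the second term is needed. They concern one population with $r=q$. The first gives the exact constant for a spherical tested block, and the second gives the separation rate of the one-sample problem for a well-conditioned tested block.
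\item Corollary \ref{cor:example} finds the separation rate in one example for all relative sizes of $N$ and $p$. There the test of \cite{YHTP} can miss the optimal rate by an arbitrarily large factor.
\end{enumerate}

Section 2 constructs the statistic, Section 3 states the results, and Section 4 concludes. The theorems are proved in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\odot$ for the Hadamard product, and $\Pi_A$ for the projection onto the column space of $A$. The standard normal distribution function and density are $\Phi$ and $\phi$. The level $\alpha\in(0,1)$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$. In limits, everything other than $g$, $k$, $\ell$, $\alpha$ and named constants may vary.

\section{Adjusted statistic and its variance}

Put $P_2=I_p-\Pi_B$ and $P_3=\Pi_B-P_1$. We call the ranges of $P_1,P_2,P_3$ the tested, concomitant and nuisance blocks. Their dimensions are $r$, $p-q$ and $q-r$. The possible mean matrices are exactly those with $\Pi_AM=M$ and $MP_2=O$.

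Choose a set $\J\subset\{1,2,3\}$ of nonzero blocks with $1\in\J$. Let $P_0=I_p-\sum_{a\in\J}P_a$ have rank $p_0$. Usually $p_0=0$, but it is useful to be able to omit a small block, such as the one-dimensional nuisance block of profile analysis. For $t\in\mathbb R^{\J}$, put $P(t)=\sum_at_aP_a$. Define positive-definite matrices $V_{ii'}$ by
\[
V_{ii'}^{ab}=\tr(P_a\Sigma_iP_b\Sigma_{i'}),\quad a,b\in\J,
\qquad\text{so that}\qquad
t'V_{ii'}t=\|\Sigma_i^{1/2}P(t)\Sigma_{i'}^{1/2}\|_F^2 .
\]
With $\Psi_i$ the covariance matrix of the tested block in group $i$, set
\[
\psi=\max_i\|\Psi_i\|,\qquad
v_{ii'}=\min_{t:\,t_1=1}t'V_{ii'}t,\qquad v=\min_{i,i'}v_{ii'},
\]
\[
\kappa=\max_{i,i'}\max_{t\ne0}
\frac{\|\Sigma_i^{1/2}P(t)\Sigma_{i'}^{1/2}\|}{\|\Sigma_i^{1/2}P(t)\Sigma_{i'}^{1/2}\|_F}.
\]
The number $\kappa^{-2}$ is our effective dimension. Taking $P(t)=P_1$ shows that
\begin{equation}\label{eq:basic}
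\kappa^2\ge1/r,\qquad v\le r\psi^2 .
\end{equation}

Let $A_i$ consist of the rows of $A$ in group $i$, and let the columns of $U_i$ be an orthonormal basis of its column space. Then $U=\diag(U_1,\dots,U_g)$ has $d\le gk$ columns. We write $\gp u$ for the group to which a column or an observation $u$ belongs. Choose $H:d\times\ell$ with $H'H=I_\ell$ and $UHH'U'=\Pi_H$, and define the projections
\[
J_3=I_d-U'\Pi_AU,\qquad J_1=J_3+HH',\qquad J_2=I_d .
\]
With $\mu=H'U'MP_1$, we have
\begin{equation}\label{eq:mean}
J_1U'MP_1=H\mu,\qquad J_2U'MP_2=J_3U'MP_3=O,\qquad \|\mu\|_F^2=\Q .
\end{equation}

Let $\mathcal W$ be the space of families $W=(W_a)_{a\in\J}$ of symmetric $d\times d$ matrices with $W_a=J_aW_aJ_a$. Let $w_{uu'}\in\mathbb R^\J$ collect their $(u,u')$ entries. We give $\mathcal W$ the Euclidean norm $\sigma(W)$ defined by
\begin{equation}\label{eq:norm}
\sigma^2(W)=2\sum_{u,u'=1}^d w_{uu'}'V_{\gp u\gp{u'}}w_{uu'}\ \ge\ 2v\|W_1\|_F^2 .
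\end{equation}
The constant that governs the problem is
\begin{equation}\label{eq:program}
\sigma_*=\min\{\sigma(W):W\in\mathcal W,\ H'W_1H\succeq I_\ell\}.
\end{equation}
This is a convex program of bounded size. Denote its unique solution by $W^*$.

To turn $W$ into a statistic, we use the Hadamard correction of \cite{YHTP}. Put $\bar\Pi=I_N-UU'$, and suppose that the largest leverage $h=\max_j(UU')_{jj}$ is less than $1/2$. Since $UU'\odot UU'\succeq O$, we have $\bar\Pi\odot\bar\Pi\succeq(1-2h)I_N$. For each symmetric $Z:d\times d$ there is therefore a unique diagonal $D_Z$ such that
\[
\Omega(Z)=UZU'-\bar\Pi D_Z\bar\Pi
\]
has zero diagonal. Define
\[
T(W)=\sum_{a\in\J}\tr\{\Omega(W_a)XP_aX'\}.
\]

\begin{lem}\label{lem:var}
If $h<1/2$, then $\E T(W)=\tr(\mu'H'W_1H\mu)$, and under $H_0$,
\[
\sigma^2(W)\le\Var T(W)\le\{1+h(1-2h)^{-2}\}\sigma^2(W).
\]
\end{lem}

\begin{proof}
The mean follows from \eqref{eq:mean} and the zero diagonal. The block $\Omega(Z)_{[ii']}$ belonging to groups $i,i'$ is a linear function of $Z_{[ii']}$ alone. The diagonal of $U_iZ_{[ii]}U_i'$ has squared length at most $h\|Z_{[ii]}\|_F^2$, so
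\begin{equation}\label{eq:D}
\|(D_Z)_{[ii]}\|_F^2\le h(1-2h)^{-2}\|Z_{[ii]}\|_F^2 .
\end{equation}
In each block the two terms of $\Omega(Z)$ are orthogonal. Hence $\|\Omega(Z)_{[ii']}\|_F^2$ lies between $1$ and $1+h(1-2h)^{-2}$ times $\|Z_{[ii']}\|_F^2$. Write $V_{ii'}=\sum_cf_cf_c'$ and $Z_c=\sum_af_{ca}W_a$. Block $(i,i')$ contributes $2\sum_c\|\Omega(Z_c)_{[ii']}\|_F^2$ to the null variance and $2\sum_c\|(Z_c)_{[ii']}\|_F^2$ to $\sigma^2(W)$.
\end{proof}

In two cases \eqref{eq:program} has a closed form. First, let all $\Sigma_i$ equal $\Sigma$, and drop the group indices. Put
\[
\RV=V^{12}/\sqrt{V^{11}V^{22}},
\]
with $\RV=0$ if $2\notin\J$. This is the coefficient of Escoufier \cite{Esc} between the tested and concomitant blocks. Replacing every $W_a$ by $HH'W_aHH'$ does not increase $\sigma^2(W)=2\sum_{a,b}V^{ab}\tr(W_aW_b)$, and it annihilates $W_3$. Minimizing over $W_2$ then gives
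\begin{equation}\label{eq:equal}
\sigma^2(W)\ge2\tr(\Psi^2)(1-\RV^2)\|H'W_1H\|_F^2,
\qquad
\sigma_*^2=2\ell\tr(\Psi^2)(1-\RV^2).
\end{equation}
The solution is $W_1^*=HH'$, $W_2^*=-(V^{12}/V^{22})HH'$ and $W_3^*=O$. By comparison, the statistic of \cite{YHTP} has $\sigma_0^2\ge2\ell\tr(\Psi^2)$.

Second, consider the comparison of two group means with unequal covariance matrices and $\J=\{1,2\}$. Then $W_1$ must be a multiple of $HH'$, and $W_2$ is free. Thus
\[
\sigma_*^2=2\sum_{i,i'=1}^2\Bigl(1-\frac{N_i}N\Bigr)\Bigl(1-\frac{N_{i'}}N\Bigr)
\Bigl\{\tr(\Psi_i\Psi_{i'})-\frac{(V_{ii'}^{12})^2}{V_{ii'}^{22}}\Bigr\}.
\]

\section{Minimax power}

Let $\mathcal O$ be the group of orthogonal matrices commuting with $P_1,P_2,P_3$. For $\Gamma\in\mathcal O$, the map $X\mapsto X\Gamma'$ preserves the model, the value of $\Q$ and the test of \cite{YHTP}. Fix $\Sigma_1,\dots,\Sigma_g$, and consider normal errors with covariance matrices $\Gamma\Sigma_i\Gamma'$, where $\Gamma\in\mathcal O$ is unknown. The minimax power at separation $\rho>0$ is
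\[
\beta(\rho)=\sup_\varphi\ \inf_{\Gamma\in\mathcal O,\ \Q\ge\rho}\E\varphi(X),
\]
where $\varphi$ ranges over all tests that have level $\alpha$ for every $\Gamma$. The tests need not be invariant, and they may depend on $\Sigma_1,\dots,\Sigma_g$ and $\rho$. An upper bound on $\beta$ thus holds in every larger model as well. The quantities $V_{ii'}$, $\psi$, $v$, $\kappa$ and $\sigma_*$ do not depend on $\Gamma$.

\begin{thm}\label{thm:bound}
Let $\ell_*=\ell$ if the $\Sigma_i$ are all equal, and $\ell_*=1$ otherwise. Put
\[
\Delta(\rho)=\rho\left(\frac1{\sigma_*^2}+\frac{N\psi^2}{2\ell_*v^2}\right)^{1/2}.
\]
There is a constant $C$, depending only on $g$, $k$ and $\alpha$, such that for all $\rho>0$,
\[
\beta(\rho)\le\Phi(-z_\alpha+\Delta(\rho))+C\bigl(\kappa\sqrt{N+p_0}+N^{-1/6}\bigr).
\]
\end{thm}

The proof is in Appendix A. For attainment we use the following assumptions.
\begin{enumerate}
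\item[B1:] $\min_iN_i\to\infty$ and $h\to0$.
\item[B2:] $\kappa\to0$.
\item[B3:] $\psi\sigma_*/v\to0$.
\item[D:] For a constant $C_4\ge3$, we have $\E(a'\varepsilon_j)^4\le C_4\{\E(a'\varepsilon_j)^2\}^2$ for all $j$ and all $a\in\mathbb R^p$.
\end{enumerate}

\begin{remark}
Conditions D1 and D2 of \cite{YHTP} give $\E(a'z)^4\le3|a|^4\max_i\E z_i^4$ for the standardized errors $z$, so they imply D. For $g=1$ and $\J=\{1\}$, each of B2 and B3 is equivalent to their condition A2, that is, to $\tr(\Psi^4)/\tr^2(\Psi^2)\to0$. This forces $r\to\infty$, so we do not keep $r$ fixed.
\end{remark}

\subsection{Proposed testing criterion and its optimality}

Split each group into halves whose sizes differ by at most one. Regress each half on its own rows of $A$, and let $S_{i1}$ and $S_{i2}$ be the unbiased residual covariance matrices. Lou et al.\ \cite{LZW} used such splitting to estimate $\tr(\Sigma^2)$. Put
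\[
\hat V_{ii'}^{ab}=\tr(P_aS_{i1}P_bS_{i'2}).
\]
Let $\hat W$ and $\hat\sigma$ be the solution and the value of \eqref{eq:program} with $\hat V_{ii'}$ in place of $V_{ii'}$. We reject $H_0$ when all $\hat V_{ii'}$ are positive definite and
\begin{equation}\label{eq:test}
T(\hat W)>z_\alpha\hat\sigma .
\end{equation}

\begin{thm}\label{thm:test}
Under {\rm B1}, {\rm B2} and {\rm D}, the null rejection probability of \eqref{eq:test} tends to $\alpha$. If {\rm B3} also holds, its power is at least $\Phi(-z_\alpha+\Q/\sigma_*)-o(1)$. Both statements are uniform in $\Theta$, in $\Gamma\in\mathcal O$ and in the error laws satisfying {\rm D}.
\end{thm}

The proof is in Appendix B. It needs no condition on $p/N_i$. A test of size $\alpha+o(1)$ can be randomized to have level $\alpha$ at a cost of $o(1)$ in power. Theorems \ref{thm:bound} and \ref{thm:test} therefore give the following.

\begin{cor}\label{cor:exact}
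Suppose that {\rm B1} holds, $(N+p_0)\kappa^2\to0$ and $N\psi^2\sigma_*^2/v^2\to0$. Then
\[
\sup_{\rho>0}\,\bigl|\beta(\rho)-\Phi(-z_\alpha+\rho/\sigma_*)\bigr|\to0,
\]
and the test \eqref{eq:test} attains this power for all error laws satisfying {\rm D}.
\end{cor}

\begin{remark}\label{rem:regular}
Suppose that B1 holds, that the eigenvalues of the $\Sigma_i$ are bounded above and away from zero, and that every block in $\J$ has dimension of order $p\to\infty$. Then $\kappa^{-2}$, $v$ and $\sigma_*^2$ are all of order $p$, and the other conditions of Corollary \ref{cor:exact} reduce to $N+p_0=o(p)$. For any value of $p/N$, the minimum power of \eqref{eq:test} falls short of $\beta(\rho)$ by at most $O(\sqrt{(N+p_0)/p})+o(1)$.
\end{remark}

\subsection{Power when the RV coefficient is close to one}

In this subsection $g=1$, $r=q<p$ and $\J=\{1,2\}$. Then
\[
v=\tr(\Psi^2)(1-\RV^2),\qquad
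\Delta(\rho)=\frac\rho v\sqrt{\frac{v+N\psi^2}{2\ell}} .
\]
The second term of Theorem \ref{thm:bound} dominates when $v<N\psi^2$. It cannot be reduced.

\begin{thm}\label{thm:second}
Suppose that $\Psi=\psi I_r$, $N\to\infty$ and $N\kappa^2\to0$. Then
\[
\sup_{\rho>0}\,\bigl|\beta(\rho)-\Phi(-z_\alpha+\Delta(\rho))\bigr|\to0 .
\]
\end{thm}

The test used in this proof relies on normality and on knowing $\Sigma$ up to rotation. In the one-sample problem, the same separation rate can be reached without either.

\begin{thm}\label{thm:rate}
Suppose that $A=1_N$, that $N\to\infty$, and that the condition number of $\Psi$ is bounded. Put
\[
\rho_*=\min\bigl\{\sqrt v,\ (N^{-1/2}+\kappa)v/\psi\bigr\}.
\]
There is a test, depending neither on $\Sigma$ nor on the error laws, that under {\rm D} has size at most $\alpha+o(1)$ and power tending to one whenever $\Q/\rho_*\to\infty$. Conversely, if $N\kappa^2\to0$ and $\rho/\rho_*\to0$, then $\beta(\rho)\to\alpha$.
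\end{thm}

As an example, take $A=1_N$, $p=2m$, $B=(I_m,O)'$, $R=I_m$ and
\begin{equation}\label{eq:example}
\Sigma=\begin{pmatrix}I_m&\sqrt{1-\delta}\,\Gamma_1\\ \sqrt{1-\delta}\,\Gamma_1'&I_m\end{pmatrix},
\qquad0<\delta\le1,
\end{equation}
where $\Gamma_1$ is an unknown orthogonal matrix. These matrices form one orbit of $\mathcal O$, with $\psi=1$, $\RV=1-\delta$ and $v=m\delta(2-\delta)$. Every eigenvalue of $\Sigma^{1/2}P(t)\Sigma^{1/2}$ has multiplicity at least $m$, so $\kappa^2=1/m$.

\begin{cor}\label{cor:example}
In \eqref{eq:example}, let $N,m\to\infty$ at arbitrary rates, and let $\delta$ vary arbitrarily.
\begin{enumerate}
\item[(i)] The minimax separation rate for $\Q$ is
\[
\min\Bigl\{\sqrt{m\delta},\ \frac{m\delta}{\sqrt{\min(N,m)}}\Bigr\}.
\]
That is, $\beta(\rho)\to\alpha$ when $\rho$ is of smaller order, and the test of Theorem \ref{thm:rate} is consistent when $\Q$ is of larger order.
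\item[(ii)] If $N\le m$ and the errors are normal, every estimator satisfies
\[
\sup_{\Theta,\Gamma_1}N\,\E\|\hat\Theta-\Theta\|_F^2\ge m-N+1 .
\]
\end{enumerate}
\end{cor}

These three results are proved in Appendix C.

\begin{remark}
In this example the test of \cite{YHTP} has separation rate $\sqrt m$ for every $\delta$, whereas the rate for known $\Sigma$ is $\delta\sqrt m$. Take $N=m/100$, which is within their asymptotic framework, and let $\delta\to0$. By (i), the known-covariance rate is attainable. By (ii), no estimator reduces the maximal risk $m$ of the sample mean by more than one percent, although the risk for known $\Sigma$ is $m\delta$.

The gain is also substantial for fixed $\delta$. Take $\sqrt{1-\delta}=0.9$, $\alpha=0.05$ and $N=o(m)$. At a separation where the unadjusted test has limiting power $0.50$, the minimax power is about $0.88$.
\end{remark}

\section{Concluding remarks}

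Under the conditions of Corollary \ref{cor:exact}, the limit of improvement of the test of \cite{YHTP} is the replacement of $\sigma_0$ by $\sigma_*$, and the criterion \eqref{eq:test} reaches it. For equal covariance matrices, the concomitant variables then matter only through $\RV$. Theorem \ref{thm:second} shows that the last condition of that corollary cannot be removed.

We have not determined the exact minimax power when $p/N$ has a finite positive limit. There we have only the approximation of Remark \ref{rem:regular} and the rate of Corollary \ref{cor:example}. We also leave open whether the constant of Theorem \ref{thm:second} can be attained under D with $\Sigma$ entirely unknown.

\appendix

\section{Derivation of the power bound}

We use a normal prior on the mean, as is usual for dense alternatives \cite{IS}, and a Haar prior on $\Gamma$. We then give the statistician the residual vectors as they were before rotation. What remains of the data is $O(N+p_0)$ linear forms and a bounded number of quadratic forms of one normal vector. The following lemma separates the two kinds. Its proof uses the Malliavin--Stein technique \cite{NP}.

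\begin{lem}\label{lem:tv}
Let $w$ be a standard normal vector and $\Pi$ an orthogonal projection. Let $K_1,\dots,K_e$ be symmetric matrices with
\[
|2\tr(K_cK_{c'})-1_{\{c=c'\}}|\le\epsilon,\qquad\|K_c\|\le\epsilon,\qquad\|\Pi K_c\|_F\le\epsilon .
\]
Put $F_c=w'K_cw-\tr K_c$, and let $\zeta\sim N(0,I_e)$ be independent of $w$. Then the total variation distance between $(\Pi w,F)$ and $(\Pi w,\zeta)$ is at most $C\epsilon$, where $C$ depends only on $e$.
\end{lem}

\begin{proof}
Assume $\epsilon\le1$, so that $\|K_c\|_F\le1$. Let $\varphi(y,x)$ be smooth and compactly supported with $|\varphi|\le1$. Put $\bar\varphi(y)=\E\varphi(y,\zeta)$ and
\[
f(y,x)=\int_0^1(1-t^2)^{-1/2}\,\E\bigl[\zeta\,\varphi(y,tx+\sqrt{1-t^2}\,\zeta)\bigr]dt .
\]
This is the gradient of the Ornstein--Uhlenbeck solution of Stein's equation. It is smooth, $|f|\le\pi/2$, and $\varphi-\bar\varphi=x'f-\operatorname{div}_xf$.

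Put $\Pi^\perp=I-\Pi$ and define
\[
b_c=\Pi^\perp K_cw,\qquad
\Upsilon_{cc'}=b_c'\nabla F_{c'}=2w'K_c\Pi^\perp K_{c'}w,\qquad
\tilde F_c=w'b_c-\operatorname{div}b_c .
\]
The variables $F$ and $b_c$ have $L^2$ norms at most $C$. We have $\|K_c\Pi^\perp K_{c'}\|_F\le\epsilon$ and $|\tr(K_c\Pi K_{c'})|\le\epsilon^2$, and $F_c-\tilde F_c=w'\Pi K_cw-\tr(\Pi K_c)$. Hence $\Upsilon-I_e$, $\nabla\Upsilon_{cc'}$ and $F-\tilde F$ have $L^2$ norms at most $C\epsilon$.

Let $\chi=\chi(\Upsilon)$ be a fixed smooth cutoff, equal to one at $I_e$ and supported in $\|\Upsilon-I_e\|\le1/2$. Then $Z=\chi\Upsilon^{-1}$ is a bounded function of $\Upsilon$ with bounded derivatives. Apply Gaussian integration by parts to the vector field $\sum_{c,c'}f_c(\Pi w,F)Z_{cc'}b_{c'}$. Since $\Pi b_{c'}=0$, we get
\[
\E[\chi\operatorname{div}_xf]=\E[f'Z\tilde F]-\sum_{c,c'}\E[f_c\,b_{c'}'\nabla Z_{cc'}].
\]
Consequently
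\[
\E[\chi(\varphi-\bar\varphi)]
=\E\bigl[f'Z\{(\Upsilon-I_e)F+F-\tilde F\}\bigr]+\sum_{c,c'}\E[f_c\,b_{c'}'\nabla Z_{cc'}].
\]
By the Cauchy--Schwarz inequality, this is at most $C\epsilon$ in absolute value. Finally, $\E|1-\chi|\le C\epsilon$.
\end{proof}

We also use Lemma 1 of Laurent and Massart \cite{LM}. For $y\sim N(0,S)$ and $x>0$, it gives
\begin{equation}\label{eq:LM}
\Pr\bigl(\bigl||y|^2-\tr S\bigr|>2\|S\|_F\sqrt x+2\|S\|x\bigr)\le2e^{-x}.
\end{equation}

For the proof of Theorem \ref{thm:bound}, put $\epsilon=\kappa\sqrt{N+p_0}+N^{-1/6}$ and $\Delta=\Delta(\rho)$. Constants now depend only on $g,k,\alpha$. The theorem is trivial unless $\epsilon$ is smaller than a suitable constant and $\Delta\le1/\epsilon$, so we assume both. By \eqref{eq:basic} and the definition of $\Delta$,
\begin{equation}\label{eq:small}
N/r\le\epsilon^2,\qquad \psi\rho/v\le C\Delta N^{-1/2}\le CN^{-1/3}\le C\epsilon^2 .
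\end{equation}

\subsection{The priors}

By homogeneity, $\lambda_{\min}(H'W_1H)\le\sigma(W)/\sigma_*$ on $\mathcal W$. Apply the minimax theorem to $\tr(GH'W_1H)$, with $W$ in the unit ball of $\mathcal W$ and $G\succeq O$ of trace one. It yields such a $G$ with
\begin{equation}\label{eq:dual}
\tr(GH'W_1H)\le\sigma(W)/\sigma_*\qquad\text{for all }W\in\mathcal W .
\end{equation}
For equal covariance matrices, \eqref{eq:equal} allows us to take $G=I_\ell/\ell$. In either case $\tr(G^2)\le1/\ell_*$. Put $\bar G=HGH'$, $\rho'=(1+\epsilon)\rho$ and $\tau=\rho'/r$.

Let $Z_1,Z_2$ be independent $d\times p$ standard normal matrices, and put $Z^\circ=\sum_{a\in\J}(I_d-J_a)Z_2P_a$. For $\theta\in\{0,1\}$ and a large number $t$, define
\[
X=\bigl\{U(\theta\sqrt\tau\,\bar G^{1/2}Z_1P_1+tZ^\circ)+\mathcal E\bigr\}\Gamma'.
\]
Here $\mathcal E$ is normal with covariance matrices $\Sigma_i$. The matrix $\Gamma$ is Haar distributed on the subgroup of $\mathcal O$ that fixes the range of $P_0$ pointwise. All these variables are independent.

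Both laws of $X$ are mixtures of laws in the model, with $\Q=\theta\tau\|\bar G^{1/2}Z_1P_1\|_F^2$. When $\theta=1$, $\Q$ has mean $\rho'$ and variance at most $2\rho'^2/r$. Hence
\begin{equation}\label{eq:prior}
\Pr(\Q<\rho)\le8/(r\epsilon^2)\le C\epsilon .
\end{equation}

\subsection{Reduction to linear and quadratic forms}

Complete $U$ to an orthogonal matrix $(U,U_\perp)$, group by group, and put $n=N-d$. Define
\[
\Xi=U'\mathcal E+\theta\sqrt\tau\,\bar G^{1/2}Z_1P_1,\qquad Y=U_\perp'\mathcal E .
\]
The rows $y_j\sim N(0,\Sigma_{\gp j})$ of $Y$ are independent of each other and of $\Xi$. Observing $X$ is equivalent to observing $((\Xi+tZ^\circ)\Gamma',Y\Gamma')$.

Put $\Xi^\circ=\sum_{a\in\J}J_a\Xi P_a+\Xi P_0$. The difference $\Xi-\Xi^\circ$ lies in the subspace on which $Z^\circ$ is standard normal. We may therefore fix $t$ so large that replacing $\Xi$ by $\Xi^\circ$ changes each of the two laws by at most $\epsilon$ in total variation. The matrix $Z^\circ\Gamma'$ is independent of $(\Xi,Y,\Gamma)$. After the replacement, the data are thus a randomization of $(\Xi^\circ\Gamma',Y\Gamma')$ that does not depend on $\theta$.

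Two lists of vectors with the same Gram matrix differ by an orthogonal map. Hence the conditional law of $(\Xi^\circ\Gamma',Y\Gamma')$ given $(\Xi,Y)$ depends only on
\[
Y,\qquad \Lambda=\bigl((\Xi P_aY')_{a\in\J},\ \Xi P_0\bigr),\qquad (J_a\Xi P_a\Xi'J_a)_{a\in\J}.
\]
Let $\xi$ stack the rows $\xi_u$ of $\Xi$, and put $S_0=\diag(\Sigma_{\gp u})_{u\le d}$. Let $W^1,\dots,W^e$ be a $\sigma$-orthonormal basis of $\mathcal W$, so that $e\le3d^2$, and put $\mathbf W_c=\sum_aW_a^c\otimes P_a$. The last family displayed above belongs to $\mathcal W$. It is therefore determined by
\[
F_c^*=\xi'\mathbf W_c\xi-\tr(\mathbf W_cS_0),\qquad c\le e .
\]
The mean of $F^*$ is $\theta\eta$, where $\eta_c=\rho'\tr(\bar GW_1^c)$. By \eqref{eq:dual}, $|\eta|\le\rho'/\sigma_*$.

We now apply Lemma \ref{lem:tv} conditionally on $Y$. Write $\xi=Q_\theta w$ with $w$ standard normal and
\[
Q_\theta=\bigl(S_0^{1/2},\ \theta\sqrt\tau\,\bar G^{1/2}\otimes P_1\bigr),\qquad K_c=Q_\theta'\mathbf W_cQ_\theta .
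\]
By \eqref{eq:norm}, the upper left blocks $K_c^{11}$ satisfy $2\tr(K_c^{11}K_{c'}^{11})=1_{\{c=c'\}}$. The squared operator norm of a block matrix is at most the sum of those of its blocks. Thus $\|K_c^{11}\|\le\kappa\|K_c^{11}\|_F\le\kappa$.

The other blocks have rank at most $dr$. By \eqref{eq:basic}, \eqref{eq:norm} and \eqref{eq:small},
\[
\|K_c^{12}\|^2\le\frac{\tau\psi}v\le\frac{C\epsilon^2}r,\qquad
\|K_c^{22}\|^2\le\frac{\tau^2}v\le\frac1r\Bigl(\frac{\psi\rho'}v\Bigr)^2\le\frac{C\epsilon^2}r .
\]
Hence $\|K_c\|\le C\kappa$ and $|2\tr(K_cK_{c'})-1_{\{c=c'\}}|\le C\epsilon$. Given $Y$, the statistic $\Lambda$ is a function of $\Pi w$ for a projection $\Pi$ of rank at most $d(3n+p_0)$. This gives $\|\Pi K_c\|_F\le C\epsilon$.

By Lemma \ref{lem:tv}, the law of $(Y,\Lambda,F^*)$ is within $C\epsilon$ of the law $\mathbb P_\theta$ of $(Y,\Lambda,\zeta+\theta\eta)$, where $\zeta$ is an independent standard normal vector. Combining these steps with \eqref{eq:prior}, we obtain a test $\tilde\varphi$ such that
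\begin{equation}\label{eq:reduced}
\mathbb P_0\tilde\varphi\le\alpha+C\epsilon,\qquad
\mathbb P_1\tilde\varphi\ge\beta(\rho)-C\epsilon .
\end{equation}

\subsection{Information in the linear forms}

Given $Y$, the statistic $\Lambda$ is centered normal. Its linear functionals have the form
\[
l=\sum_{u,j}\xi_u'P(t_{uj})y_j+\sum_u\xi_u'P_0s_u .
\]
Let $\Pi_u$ project onto the orthogonal complement of the range of $\Sigma_{\gp u}^{1/2}P_0$. Then
\[
\Var_0(l\mid Y)\ge\sum_u\Bigl|\Pi_u\Sigma_{\gp u}^{1/2}\sum_jP(t_{uj})y_j\Bigr|^2 .
\]
Fix $u$ and deterministic $t_{uj}$ with $\sum_jt_{uj}'V_{\gp u\gp j}t_{uj}=1$. The vector in the $u$th term is normal. Its covariance matrix has operator norm at most $\kappa^2$ and trace in $[1-p_0\kappa^2,1]$. By \eqref{eq:LM}, its squared length is within $p_0\kappa^2+2\kappa\sqrt x+2\kappa^2x$ of one, with probability at least $1-2e^{-x}$. Likewise, for a unit vector $a\in\mathbb R^n$, the variable $|P_1Y'a|^2$ is within $2\psi(\sqrt{rx}+x)$ of its mean with the same probability, and this mean is at most $\psi r$.

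A unit sphere in dimension at most $3n$ has a $1/4$-net of at most $9^{3n}$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net \cite[Chapter 4]{Ver}. A union bound and integration over $x$ now give a random variable $\gamma=\gamma(Y)\ge0$, with $\E\gamma\le C\epsilon$, such that for all $l$,
\[
\Var_0(l\mid Y)\ge(1-\gamma)\sum_{u,j}t_{uj}'V_{\gp u\gp j}t_{uj},
\qquad\|YP_1Y'\|\le(1+\gamma)\psi r .
\]
Let $t^{(1)}$ collect the first components of the $t_{uj}$. On the event $\gamma\le1/2$,
\[
\Var_0(l\mid Y)\ge(1-\gamma)v|t^{(1)}|^2,
\]
\[
\Var_1(l\mid Y)-\Var_0(l\mid Y)=\tau\,t^{(1)\prime}(\bar G\otimes YP_1Y')t^{(1)} .
\]
Diagonalize the two conditional covariance matrices simultaneously. The laws of $\Lambda$ become $N(0,I)$ and $N(0,I+\diag(\vartheta_i))$, with $\vartheta_i\ge0$. By the Courant--Fischer theorem, the ordered $\vartheta_i$ are at most the ordered eigenvalues of $\tau(\bar G\otimes YP_1Y')/\{(1-\gamma)v\}$, padded with zeros. Therefore, on $\gamma\le1/2$,
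\begin{equation}\label{eq:s}
\max_i\vartheta_i\le C\epsilon^2,\qquad
s:=\Bigl(|\eta|^2+\tfrac12\sum_i\vartheta_i^2\Bigr)^{1/2}\le\Delta\{1+C(\epsilon+\gamma)\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:bound}}

Put $\lambda=\exp(z_\alpha\Delta-\Delta^2/2)\le\exp(z_\alpha^2/2)$ and
\[
f(x)=\Phi\Bigl(\frac x2-\frac{\log\lambda}x\Bigr)-\lambda\,\Phi\Bigl(-\frac x2-\frac{\log\lambda}x\Bigr),\qquad f(0)=(1-\lambda)_+ .
\]
Then $f(\Delta)=\Phi(-z_\alpha+\Delta)-\lambda\alpha$ and $f'(x)=\phi(x/2-x^{-1}\log\lambda)$. The upper bound on $\lambda$ gives $0\le xf'(x)\le C$. By \eqref{eq:s}, $f(s)\le f(\Delta)+C(\epsilon+\gamma)$ on $\gamma\le1/2$.

We claim that on the same event,
\begin{equation}\label{eq:NP}
\mathbb P_1(\tilde\varphi\mid Y)-\lambda\,\mathbb P_0(\tilde\varphi\mid Y)\le f(s)+C\epsilon .
\end{equation}
The conditional Kullback--Leibler divergence is at most $s^2/2$. If $s\le\epsilon$, the claim therefore follows from Pinsker's inequality.

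Suppose that $s>\epsilon$. The conditional log-likelihood ratio is the sum of a normal term and independent terms $\frac12\{\vartheta_ix_i^2/(1+\vartheta_i)-\log(1+\vartheta_i)\}$. Under $\mathbb P_\theta$, it has mean $(\theta-\frac12)s^2\{1+O(\epsilon^2)\}$ and variance $s^2\{1+O(\epsilon^2)\}$. Split the normal term into arbitrarily many independent pieces. The Berry--Esseen error is then at most $C\sum_i\vartheta_i^3/s^3\le C\epsilon$. Since $s\le C/\epsilon$, the distribution function is uniformly within $C\epsilon$ of that of $N((\theta-\frac12)s^2,s^2)$. The left side of \eqref{eq:NP} is maximized by rejecting when the likelihood ratio exceeds $\lambda$. This proves the claim.

The law of $Y$ does not depend on $\theta$, and $\Pr(\gamma>1/2)\le C\epsilon$. Averaging \eqref{eq:NP} gives $\mathbb P_1\tilde\varphi-\lambda\mathbb P_0\tilde\varphi\le f(\Delta)+C\epsilon$. With \eqref{eq:reduced}, this yields $\beta(\rho)\le\Phi(-z_\alpha+\Delta)+C\epsilon$. \qed

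\section{Asymptotic distribution of the adjusted statistic}

We argue along arbitrary sequences of parameters and error laws, which gives the uniformity in Theorem \ref{thm:test}. Constants may now also depend on $C_4$.

\subsection{Ratio consistency}

\begin{lem}\label{lem:S}
Assume {\rm D}. Let $S$ and $\tilde S$ be independent unbiased residual covariance matrices. Suppose that they come from samples with covariance matrices $\Sigma$ and $\tilde\Sigma$, and that each has at least $\nu\ge1$ degrees of freedom. For any matrix $F$ with $p$ columns and any symmetric $K$,
\begin{align*}
\E\|F(S-\Sigma)F'\|_F^2&\le C\nu^{-1}\tr^2(F\Sigma F'),\\
\Var\tr(KSK\tilde S)&\le C\nu^{-1}\tr^2(K\Sigma K\tilde\Sigma).
\end{align*}
\end{lem}

\begin{proof}
Write $a'Sb=\nu_1^{-1}\sum_{j,l}\pi_{jl}(a'\varepsilon_j)(b'\varepsilon_l)$, where $(\pi_{jl})$ is a projection of rank $\nu_1\ge\nu$. The terms belonging to different sets $\{j,l\}$ are uncorrelated, and $\sum\pi_{jl}^2=\nu_1$. Hence
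\[
\Var(a'Sb)\le C_4\nu^{-1}(a'\Sigma a)(b'\Sigma b).
\]
Summing over pairs of rows of $F$ gives the first bound. Minkowski's inequality gives $\E\tr^2(SZ)\le(1+C_4/\nu)\tr^2(\Sigma Z)$ for $Z\succeq O$. Apply this to $S$ with $Z=K\tilde SK$, and then to $\tilde S$ with $Z=K\Sigma K$. The second bound follows.
\end{proof}

Take $K=P(t)$, and polarize in a basis that is orthonormal for $V_{ii'}$. Under B1 we obtain
\begin{equation}\label{eq:Vhat}
\|V_{ii'}^{-1/2}\hat V_{ii'}V_{ii'}^{-1/2}-I\|\overset P\to0 .
\end{equation}
Thus $\hat\sigma/\sigma_*$ and $\sigma(\hat W)/\sigma_*$ tend to one in probability. Since $W^*$ is the point of least norm in a convex set containing $\hat W$,
\begin{equation}\label{eq:What}
\sigma^2(\hat W-W^*)\le\sigma^2(\hat W)-\sigma_*^2=o_P(\sigma_*^2).
\end{equation}

\subsection{Proof of Theorem \ref{thm:test}}

Let $T_0(W)$ be $T(W)$ with $X$ replaced by $\mathcal E$. By \eqref{eq:mean},
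\[
T(W)=\tr(\mu'H'W_1H\mu)+2\tr(\mathcal E'UW_1H\mu)+T_0(W).
\]
The second term has variance at most $4\psi\Q\|W_1\|_F^2\le2\psi\Q\sigma^2(W)/v$. The third has variance at most $2\sigma^2(W)$ for small $h$, by Lemma \ref{lem:var}. Both are centered and linear in $W$. Expand $\hat W$ and $\hat W-W^*$ in an orthonormal basis of $\mathcal W$, whose dimension is bounded. By \eqref{eq:What} and the constraint in \eqref{eq:program},
\[
\frac{T(\hat W)}{\sigma_*}\ge\frac\Q{\sigma_*}+\frac{T_0(W^*)}{\sigma_*}+o_P(1)+O_P\bigl(\sqrt{\psi\Q/v}\bigr),
\]
with equality under $H_0$. Under B3 the last term is $o_P(1+\Q/\sigma_*)$. It remains to prove that $T_0(W^*)/\sigma_*$ is asymptotically standard normal.

Write this variable as $\sum_{j\ne l}z_j'K_{jl}z_l$, where
\[
z_j=\Sigma_{\gp j}^{-1/2}\varepsilon_j,\qquad
K_{jl}=\sigma_*^{-1}\sum_a\Omega(W_a^*)_{jl}\,\Sigma_{\gp j}^{1/2}P_a\Sigma_{\gp l}^{1/2}.
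\]
Put $\iota_j=\sum_l\|K_{jl}\|_F^2$. Lemma \ref{lem:var} gives $\sum_j\iota_j\to1/2$. By \eqref{eq:D}, every row of $\Omega(Z)_{[ii']}$ has squared length at most $Ch\|Z_{[ii']}\|_F^2$. Applying this to the matrices $Z_c$ in the proof of Lemma \ref{lem:var} gives $\max_j\iota_j\le Ch$.

Following Lindeberg's method, replace the $z_j$ one at a time by standard normal vectors. At step $j$, the terms involving $z_j$ sum to $2z_j'\sum_lK_{jl}z_l$. The replacement preserves the first two conditional moments of this sum. Since $C_4\ge3$, the inequality in D is preserved when independent centered vectors are stacked. Together with Minkowski's inequality, it bounds the fourth moment of the sum by $16C_4^2\iota_j^2$. For a test function with bounded third derivative, the total change in expectation is therefore $O(\sum_j\iota_j^{3/2})=O(\sqrt h)$.

For normal $z_j$, the statistic is a centered Gaussian quadratic form with matrix $K=(K_{jl})$. We have $2\|K\|_F^2\to1$ and $\|K\|^2\le\sum_{j,l}\|K_{jl}\|^2\le\kappa^2\|K\|_F^2\to0$. Lyapunov's theorem completes the proof. \qed

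\section{Proofs for an RV coefficient close to one}

\subsection{Proof of Theorem \ref{thm:second}}

By Theorem \ref{thm:bound}, it suffices to construct a test. Rescale so that $\psi=1$. Put
\[
P_*=P_1-(V^{12}/V^{22})P_2,\qquad K=\Sigma^{1/2}P_*\Sigma^{1/2},
\]
so that $\|K\|_F^2=v$ and $\|K\|^2\le\kappa^2v$. Here let $\Xi=H'U'X$, $Y=U_\perp'X$ and $n=N-k$. Since $P_3=O$, we have $\E\Xi=\mu=\mu P_*$. Define
\[
T_*=\tr(\Xi P_*\Xi')-\ell\tr K+v^{-1}\|YP_*\Xi'\|_F^2-n\ell .
\]
Neither $P_*$ nor the constants in $T_*$ depend on $\Gamma$.

Put $x=\Q/v$ and $Z=\Xi P_*\Sigma P_*\Xi'/v$. Gaussian moment formulas and $\Psi=I_r$ give
\[
\E Z=I_\ell+\mu\mu'/v,\qquad
\E\|Z-\E Z\|_F^2\le Cv^{-2}\{\tr(K^4)+\|K\|^2\Q\}\le C\kappa^2(1+x).
\]
Given $\Xi$, the rows of $v^{-1/2}YP_*\Xi'$ are independent $N(0,Z)$ vectors. We may therefore replace $v^{-1}\|YP_*\Xi'\|_F^2$ by $\tr(ZS)$, where $S$ is an $\ell\times\ell$ standard Wishart matrix with $n$ degrees of freedom, independent of $\Xi$. With $\Xi_0=\Xi-\mu$,
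\[
T_*=x(v+n)+\{\tr(\Xi_0P_*\Xi_0')-\ell\tr K\}+(\tr S-n\ell)+\mathcal R,
\]
\[
\mathcal R=2\tr(\mu\Xi_0')+n\tr(Z-\E Z)+\tr\{(Z-I_\ell)(S-nI_\ell)\}.
\]
The two middle terms of $T_*$ are independent, with variances $2\ell v$ and $2\ell n$. Each is asymptotically normal after standardization, because $\kappa\to0$ and $n\to\infty$. Moreover,
\[
\frac{\E\mathcal R^2}{v+n}\le C\{x+x^2+n\kappa^2(1+x)\},\qquad x\le\frac{C\Delta(\Q)}{\sqrt N}.
\]
Thus $T_*/\sqrt{2\ell(v+n)}$ is the sum of $\Delta(\Q)$, an asymptotically standard normal variable and a term $o_P(1+\Delta(\Q))$. Rejecting when it exceeds $z_\alpha$ gives size $\alpha+o(1)$ and power $\Phi(-z_\alpha+\Delta(\Q))+o(1)$, uniformly in $\Theta$ and $\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

The converse follows from Theorem \ref{thm:bound}, since its hypotheses give $\Delta(\rho)\to0$.

For the test, take five disjoint subsamples of size $n=\lfloor N/5\rfloor$, with sample covariance matrices $S_1,\dots,S_5$. Form $\hat V$ from $S_1$ and $S_2$, and put
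\[
K_1=P_1-(\hat V^{12}/\hat V^{22})P_2,\qquad K_2=K_1S_3K_1,
\]
with $K_1=P_1$ if $\hat V^{22}=0$. Let $T_c=n^{-1}\sum_{j\ne l}x_j'K_cx_l$, where $x_j$ and $x_l$ run over the fourth subsample. Reject if
\[
T_c>\{4\tr(K_cS_4K_cS_5)/\alpha\}^{1/2}\qquad\text{for }c=1\text{ or }c=2 .
\]

Put $b_c=\tr\{(K_c\Sigma)^2\}$. Let $\mu_0$ be the common mean vector, so that $\Q=N|\mu_0|^2$ and $K_1\mu_0=\mu_0$. Given $S_1,S_2,S_3$, the statistic $T_c$ has mean $(n-1)\mu_0'K_c\mu_0$ and variance at most
\[
2b_c+4n\mu_0'K_c\Sigma K_c\mu_0 .
\]
By Lemma \ref{lem:S}, $\tr(K_cS_4K_cS_5)=b_c\{1+o_P(1)\}$. Chebyshev's inequality therefore bounds the size by $\alpha+o(1)$.

The coefficient in $K_1$ minimizes $t'\hat Vt$ subject to $t_1=1$, so \eqref{eq:Vhat} gives $b_1=v\{1+o_P(1)\}$. Lemma \ref{lem:S} with $F=\Sigma^{1/2}K_1$ gives $\E(b_2\mid K_1)\le(\kappa^2+C/n)b_1^2$. With $F=\mu_0'$, it gives $\mu_0'K_2\mu_0=\mu_0'\Sigma\mu_0\{1+o_P(1)\}$.

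Let $\Q/\rho_*\to\infty$. By passing to subsequences, we may assume that the same term attains the minimum in $\rho_*$ throughout. If $\rho_*=\sqrt v$, then $\psi\le2\sqrt v$. The conditional mean of $T_1$ is of order $\Q$, its conditional variance is $O_P(v+\psi\Q)=o_P(\Q^2)$, and its critical value is $o_P(\Q)$. Hence the power tends to one.

Otherwise, since $n\mu_0'\Sigma\mu_0$ is of order $\psi\Q$, we have $n\mu_0'K_2\mu_0/\sqrt{b_2}\to\infty$ in probability. As $K_2\succeq O$, we also have $\mu_0'K_2\Sigma K_2\mu_0\le\sqrt{b_2}\,\mu_0'K_2\mu_0$. Chebyshev's inequality for $T_2$ shows again that the power tends to one. \qed

\subsection{Proof of Corollary \ref{cor:example}}

(i) The stated rate has the order of $\rho_*$. Theorem \ref{thm:rate} gives attainment, and it gives impossibility along subsequences with $N/m\to0$. Along subsequences with $N/m$ bounded away from zero, the rate is $\delta\sqrt m$. In this case reveal $\Gamma_1$. Regressing out the concomitant block leaves the sufficient statistic $N(\sqrt N\Theta',\delta I_m)$. Give the coordinates of $\sqrt N\Theta'$ independent symmetric values $\pm\sqrt{\rho/m}$. The null second moment of the likelihood ratio is
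\[
\cosh^m\{\rho/(m\delta)\}\le\exp\{\rho^2/(2m\delta^2)\}.
\]
It tends to one when $\rho=o(\delta\sqrt m)$, so $\beta(\rho)\to\alpha$.

(ii) Let $(e_j,z_j)$, $0\le j<N$, be independent centered normal vectors with the covariance matrix \eqref{eq:example} at $\Gamma_1=I_m$. After an orthogonal change of rows, the data are
\[
(\sqrt N\Theta'+\Gamma_1e_0,\ z_0),\qquad(\Gamma_1e_j,\ z_j),\quad1\le j<N .
\]
Let $\Gamma_1$ be Haar distributed, let $\sqrt N\Theta'\sim N(0,t^2I_m)$ independently, and reveal all the $e_j$. Condition on all $(e_j,z_j)$ and on $\Gamma_1e_1,\dots,\Gamma_1e_{N-1}$. Then $\Gamma_1e_0$ is a known vector plus a vector $u$ that is uniform on a known centered sphere. The squared radius of this sphere has mean $m-N+1$.

Estimating $\sqrt N\Theta'$ from $\sqrt N\Theta'+u$ is equivalent to estimating $u$. As $t\to\infty$, the pair $(u,\sqrt N\Theta'+u)$ approaches an independent pair in total variation. Since $u$ is bounded and centered, the conditional Bayes risk tends to $|u|^2$. Fatou's lemma bounds the maximal risk below by $m-N+1$. \qed

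\end{document}
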